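# Polynomial-Time Online Natural Policy Gradient under Linear $Q^\pi$-Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural Policy Gradient (NPG) with log-linear policies converges globally when the action-value function of every policy is linear in the features and an oracle supplies exact projections. We remove the oracle. The learner interacts with an unknown finite-horizon Markov Decision Process only through episodes from the initial distribution. We construct a projection distribution under which sample-based NPG returns an $\varepsilon$-optimal policy. The number of episodes is polynomial in the feature dimension $d$, the horizon $H$ and $1/\varepsilon$, polylogarithmic in the parameter norm, and independent of the numbers of states and actions. The running time is polynomial in the same quantities and in the number of actions. To our knowledge, this is the first polynomial-time algorithm for online reinforcement learning under linear $Q^\pi$-realizability with arbitrary stochastic transitions, a question left open by Weisz, György and Szepesvári (2023). Exploration bonuses need not have linear action values in this setting. We show that a calibrated predictor of earlier features from a later state generates exploration rewards that do, up to a small error.

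## 1 Introduction

Natural Policy Gradient (NPG) (Kakade, 2001) alternates between fitting the action values of the current policy and moving the policy parameters along the fitted coefficients. Barua and Khodadadian (2026a) prove an $\mathcal O(H^2/t)$ rate for this method in finite-horizon linear Markov Decision Processes (MDPs), given exact projections under a full support distribution. Their Remark 1 notes that this gives no end-to-end computational guarantee, and that a sample-based version must deal with coverage.

Their proof uses the linear MDP model for one purpose only: it makes the action-value function of every policy linear. This weaker property is called *linear $Q^\pi$-realizability*. We ask whether it also suffices to build the projection distribution, from episodes and in polynomial time.

The question is the computational tractability of online reinforcement learning under $Q^\pi$-realizability. Weisz et al. (2023) showed that polynomially many episodes suffice, using an algorithm with no known efficient implementation. The obstacle is that realizability constrains only the values of the true reward. An exploration bonus can have nonlinear action values, and then linear regression cannot be relied on to optimize it. Certain auxiliary rewards do inherit linearity, but they are defined through unknown parameters. Existing algorithms search over those parameters.

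We show how to sample such rewards instead. Our contributions are as follows:

- **Realizable exploration rewards.** We train a predictor of the feature at an earlier horizon from the state at a later horizon, until its residual is nearly uncorrelated with a polynomial number of tests. If coverage is insufficient, its normalized output at a random state defines, with inverse-polynomial probability, a nearly realizable reward whose maximization improves coverage (Proposition 1).

- **A computable projection distribution.** Repeating this step produces, in polynomial time, a distribution that covers the states at which the choice of action matters (Theorem 1).

- **End-to-end convergence.** With this distribution, the last iterate of sample-based NPG satisfies the exact-oracle bound up to an arbitrarily small additive term (Theorem 2). This gives a polynomial-time learner (Corollary 1). Only differences of action values need to be linear.

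### 1.1 Related work

Table 1 lists the closest results.

**Table 1.** Guarantees when all policies have linear action values. The last column refers to general $d$.

| Paper | Access | Additional requirement | Polynomial time |
|---|---|---|---|
| Barua and Khodadadian (2026a) | Exact projection oracle | Linear MDP | Not addressed |
| Jin et al. (2020) | Episodes | Linear MDP | Yes |
| Yin et al. (2022) | Resets to visited states | None | Yes |
| Weisz et al. (2023) | Episodes | None | Not known |
| Mhammedi (2024) | Episodes | Classification oracle | Given the oracle |
| Ke et al. (2026) | Episodes | Deterministic transitions | Yes |
| **This paper** | **Episodes** | **None** | **Yes** |

Sample-based NPG has been analyzed with an exploratory distribution (Agarwal et al., 2021), with a generative model (Barua and Khodadadian, 2026b), and with bonuses in linear MDPs (Agarwal et al., 2020; Lin et al., 2026). Efficient algorithms are also known under linear Bellman completeness (Golowich and Moitra, 2024; arXiv:2612.08768), which neither implies nor follows from $Q^\pi$-realizability. If only the optimal value functions are linear, learning is computationally hard unless $\mathrm{NP}=\mathrm{RP}$ (Kane et al., 2022).

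Several of our ingredients come from earlier work. Lemma 1 is a form of the admissible-function lemma of Weisz et al. (2023). Policy covers with known sets follow Agarwal et al. (2020), and our planning routine is that of Bagnell et al. (2003). The predictor is trained by the boosting procedure of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Du et al. (2019) used backward prediction to decode latent states in block MDPs. The new step is Proposition 1, which shows that calibration forces predictions to lie near realizable directions.

## 2 Preliminaries

### 2.1 Finite-Horizon Markov Decision Process

Let $(\mathcal S,\mathcal A,H,\mathcal P,\mathcal R)$ be an MDP with finite state and action sets, $|\mathcal A|\ge2$, kernels $P^h$ and rewards $R^h(s,a)\in[0,1]$. Each episode starts at $S^1\sim\rho$. The learner observes states and rewards along its episodes, and does not know $P^h$, $R^h$ or $\rho$.

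A policy $\pi=(\pi^1,\dots,\pi^H)$ is Markov and may be randomized. We write $V^{\pi,h}$ and $Q^{\pi,h}$ for its value functions, $\mathbb E_\pi$ for expectation over its episodes, and $\pi^\star$ for an optimal policy. The *spread* of its action values is
$$
\operatorname{sp}^{\pi,h}(s):=\max_aQ^{\pi,h}(s,a)-\min_aQ^{\pi,h}(s,a)\in[0,H].
$$

We use the performance difference identity for arbitrary real rewards $r^h$ (Kakade and Langford, 2002; Barua and Khodadadian, 2026a, Lemma 1). If $q^h$ denotes the action values of $\pi'$ for these rewards, then
$$
\mathbb E_\pi\sum_hr^h-\mathbb E_{\pi'}\sum_hr^h=\sum_h\mathbb E_\pi\big\langle q^h(S^h,\cdot),\ \pi^h(\cdot\mid S^h)-\pi'^h(\cdot\mid S^h)\big\rangle. \tag{1}
$$
The same identity holds from any starting horizon and state.

### 2.2 Linear Action Values

The learner can evaluate a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $\|\phi\|\le1$, at the states it observes. Norms without a subscript are Euclidean, or Frobenius for matrices.

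**Assumption 1.** There is a known $W\ge1$ such that, for every policy $\pi$ and $h\in[H]$,
$$
Q^{\pi,h}(s,a)=\langle\phi(s,a),w^{\pi,h}\rangle+c^{\pi,h}(s),\qquad\|w^{\pi,h}\|\le W,
$$
for some vector $w^{\pi,h}$ and some function $c^{\pi,h}$ of the state.

Linear $Q^\pi$-realizability is the case $c^{\pi,h}\equiv0$. It suffices to impose the assumption on deterministic policies, because every other policy is a mixture of them.

We fix a *reference policy* $\mu$. At state $s$, apply a deterministic algorithm to find a $2$-approximate barycentric spanner of the vectors $(1,\phi(s,a))$, $a\in\mathcal A$. This is a subset of at most $d+1$ of them that represents every other one with coefficients in $[-2,2]$. It can be found in polynomial time (Awerbuch and Kleinberg, 2008). Let $\mu(\cdot\mid s)$ be uniform on the selected actions, and define
$$
x(s,a):=\phi(s,a)-\sum_{a'}\mu(a'\mid s)\phi(s,a'),\qquad M(s):=\sum_a\mu(a\mid s)\,x(s,a)x(s,a)^\top .
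$$
For fixed $s$ and $u$, the quantity $\langle x(s,a),u\rangle$ is linear in $(1,\phi(s,a))$. The spanner property and Cauchy–Schwarz therefore give
$$
x(s,a)x(s,a)^\top\preceq D\,M(s),\qquad D:=4(d+1)^2. \tag{2}
$$
Also, $\operatorname{tr}M(s)\le1$.

The first lemma identifies auxiliary rewards that inherit linearity.

**Lemma 1 (Realizable backups).** Suppose that $|g(s)|\le\operatorname{sp}^{\pi',l}(s)$ for all $s$, for some policy $\pi'$ and horizon $l$. For every policy $\pi$, there are policies $\pi_+,\pi_-$ such that, for all $h<l$,
$$
\mathbb E_\pi\big[g(S^l)\mid S^h=s,A^h=a\big]=Q^{\pi_+,h}(s,a)-Q^{\pi_-,h}(s,a).
$$

Running time counts feature evaluations and operations on real numbers, including exponentials and square roots. Cholesky factors may replace the symmetric matrix square roots below, since this only rotates coordinates.

Section 3 constructs the projection distribution, and Section 4 analyzes NPG under it. All proofs are in the Appendix.

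## 3 Constructing the Projection Distribution

The construction takes an accuracy $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1)$. Given an integer $N$, define in order
$$
\begin{gathered}
U=2Nd,\qquad\gamma=\frac{\alpha^2}{128DH^5},\qquad\beta=\frac{162DU}{\gamma^2},\qquad b=\sqrt{D\beta},\qquad B=\frac{2Ub^2}{\gamma^2},\\
\nu=\frac1{14Hb^2\sqrt U},\qquad\kappa=\frac{\gamma\nu^2}{db},\qquad\zeta=\frac{\kappa\nu}3,\qquad\lambda=\Big(\frac\zeta{4W}\Big)^2,\\
\tau=\frac\zeta{13BU},\qquad\xi=\frac\tau2,\qquad J=\Big\lceil\frac{2U}{\tau^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{b^2U}{\gamma^2}\log\frac{2HN}\delta\Big\rceil .
\end{gathered} \tag{3}
$$
Let $N\ge2$ be the least integer with $2^N>(1+N/\lambda)^d$. Since $1/\lambda\le W^2\operatorname{poly}(N,d,H,1/\alpha)$, we have $N=\mathcal O(d\log(2dHW/\alpha))$. These choices imply
$$
B\ge\beta\ge2/\gamma,\qquad3b\zeta\le\gamma,\qquad2N\xi\sqrt U\le\zeta\le\nu\le\tfrac12 . \tag{4}
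$$

Every empirical average below uses $n$ fresh episodes, where $n$ is a polynomial specified in (15). We call an average *accurate* if it is within $\xi$ of its expectation given the past. Lemmas 3–5 and Proposition 1 assume that all averages computed so far are accurate.

### 3.1 Weighted Policy Lists

For each horizon $h$, the algorithm keeps a matrix $\Lambda^h$ and a list $\mathcal L^h$. Each list entry is a pair $(\pi,\chi)$ of a policy and a weight function $\chi:\mathcal S\to[0,1]$. Initially, $\Lambda^h=\lambda I$ and $\mathcal L^h$ contains only $(\mu,0)$. Define
$$
\psi^h(s,a):=(\Lambda^h)^{-1/2}x(s,a),\qquad\sigma^h(s):=\operatorname{tr}\big((\Lambda^h)^{-1}M(s)\big),\qquad\mathcal K^h:=\{s:\sigma^h(s)\le\beta\}.
$$
States in $\mathcal K^h$ are called *known*. By (2), $\|\psi^h(s,a)\|^2\le D\sigma^h(s)$, so $\|\psi^h\|\le b$ at known states. Let $\Pi_{\mathcal K}$ be the set of policies that agree with $\mu$ at all unknown states.

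The lists grow through the following operation.

> **Test$(\pi,h)$.** Set $\chi(s)=\min\{1,B/\sigma^h(s)\}$. Let $C$ be the empirical average of $\chi(S^h)M(S^h)$ under $\pi$. The test *succeeds* if $\operatorname{tr}((\Lambda^h)^{-1}C)\ge1$. On success, replace the rules of $\pi$ at horizons $h,\dots,H$ by $\mu$, append $(\pi,\chi)$ to $\mathcal L^h$, and add $C$ to $\Lambda^h$.

Accuracy of a test refers to the average $(\Lambda^h)^{-1/2}C(\Lambda^h)^{-1/2}$, with $\Lambda^h$ taken before the update. Stored policies and weights never change afterward.

**Lemma 2.** Fewer than $N$ tests succeed at each horizon. If an accurate Test$(\pi,h)$ fails, then $\mathbb E_\pi\min\{\sigma^h(S^h),B\}\le2$.

The projection distribution at horizon $h$, left unnormalized, is
$$
v^h(s,a):=\sum_{(\pi,\chi)\in\mathcal L^h}\chi(s)\,\mathbb P_\pi(S^h=s)\,\mu(a\mid s).
$$
We access it through *probes*. A probe at $h$ draws $(\pi,\chi)$ uniformly from $\mathcal L^h$, follows $\pi$ up to horizon $h$, draws $A^h\sim\mu(\cdot\mid S^h)$, and then follows a specified continuation policy. It records
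$$
Y:=|\mathcal L^h|\,\chi(S^h)\,\psi^h(S^h,A^h).
$$
Averaging $Y$ times a response amounts to ridge regression under $v^h$.

**Lemma 3 (Regression).** A probe satisfies $\|Y\|\le N\sqrt{DB}$ and $\mathbb E\|Y\|^2\le U$. Let $G$ be a bounded response whose conditional mean, given the list entry and $(S^h,A^h)$, is $\langle\phi(S^h,A^h),w\rangle+c(S^h)$. Then
$$
\big\|\mathbb E[YG]-(\Lambda^h)^{1/2}w\big\|\le\zeta\Big(\frac{\|w\|}{2W}+\|G\|_\infty\Big).
$$

### 3.2 Safe Directions

For a horizon $i$ and a vector $e$ with $\|e\|\le1$, consider the reward
$$
r_e(s,a):=\mathbf 1\{s\in\mathcal K^i\}\,\langle\psi^i(s,a),e\rangle,
$$
paid at horizon $i$ only. The next routine attempts to maximize it.

> **Search$(i,e)$.** Build $\hat\pi\in\Pi_{\mathcal K}$ backward, using $\mu$ after horizon $i$. At a known state of horizon $h\le i$, choose an action maximizing $\langle\psi^h(s,a),\hat z^h\rangle$. Here $\hat z^i=e$. For $h<i$, $\hat z^h$ is the average of $Y\,r_e(S^i,A^i)$ over probes at $h$ with continuation $\hat\pi$.

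For a general $e$, these regressions are misspecified. We therefore single out directions for which they are nearly correct.

**Definition 1.** A vector $e$ with $\|e\|\le1$ is *safe at horizon $i$* if there are policies $\pi_+,\pi_-$ with
$$
\big\|e-\kappa^{-1}(\Lambda^i)^{1/2}(w^{\pi_+,i}-w^{\pi_-,i})\big\|\le2\nu .
$$

**Lemma 4 (Planning).** Suppose that $e$ is safe at horizon $i$ and that some $\pi\in\Pi_{\mathcal K}$ has $\mathbb E_\pi r_e\ge3\sqrt D$. Then the output $\hat\pi$ of Search$(i,e)$ makes Test$(\hat\pi,i)$ succeed.

The learner does not have to recognize safe directions. It can try polynomially many candidates and test each resulting policy.

### 3.3 The Backward Predictor

Fix horizons $i<l$, and consider probes at $i$ with continuation $\mu$. We predict the earlier vector $Y$ from the later state $S^l$. For a predictor $p:\mathcal S\to\mathbb R^d$, let $e_p(s):=p(s)/\|p(s)\|$, with $e_p(s)=0$ when $p(s)=0$. Define
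$$
\widetilde M(s):=\frac{\mathbf 1\{\beta<\sigma^l(s)\le B\}}B\,(\Lambda^l)^{-1/2}M(s)(\Lambda^l)^{-1/2},
$$
$$
\Psi_p(s):=\frac1{\sqrt2}\operatorname{vec}\widetilde M(s)\otimes\big(1,e_p(s)\big),\qquad\Gamma(p):=\mathbb E\big[(Y-p(S^l))\,\Psi_p(S^l)^\top\big].
$$
Note that $\|\Psi_p\|\le1$. We call $p$ *calibrated* if
$$
\|\Gamma(p)\|\le\tau\qquad\text{and}\qquad\mathbb E\|p(S^l)\|^2\le9U. \tag{5}
$$

Starting from $p_0=0$, let $\widehat\Gamma_j$ be the empirical version of $\Gamma(p_j)$, and set
$$
p_{j+1}(s):=\operatorname{Proj}\big(p_j(s)+\widehat\Gamma_j\Psi_{p_j}(s)\big), \tag{6}
$$
where $\operatorname{Proj}$ is the projection onto the ball of radius $N\sqrt{DB}$. To evaluate $p_j$ at a state, one repeats the first $j$ updates using the stored matrices.

**Lemma 5 (Calibration).** At least one of $p_0,\dots,p_{J-1}$ is calibrated.

The next proposition is the central step of the paper.

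**Proposition 1.** Suppose that every policy $\bar\pi$ in the lists satisfies $\mathbb E_{\bar\pi}\min\{\sigma^h(S^h),B\}\le2$ for all $h\in[H]$. Suppose also that, for some $\pi\in\Pi_{\mathcal K}$, some policy $\pi'$ and some horizon $l$,
$$
\mathbb E_\pi\big[\mathbf 1\{S^l\notin\mathcal K^l\}\operatorname{sp}^{\pi',l}(S^l)\big]>\frac\alpha{2H}. \tag{7}
$$
Then there is $i<l$ with the following property. For every predictor $p$ calibrated for $(i,l)$, with probability at least $\gamma^2/(b^2U)$ over a fresh probe, the vector $e=e_p(S^l)$ is safe at horizon $i$ and satisfies $\mathbb E_\pi r_e\ge3\sqrt D$.

**Discussion.** To see the mechanism, ignore all approximation errors. Let $f(s)$ be the suitably scaled variance of $Q^{\pi',l}(s,\cdot)$ under $\mu$, restricted to unknown states. The learner does not know $f$. However, $f$ is linear in $\widetilde M$, so calibration gives
$$
\mathbb E\big[f\,\|p\|\,e_pe_p^\top\big]=\mathbb E\big[f\,Y\,e_p^\top\big].
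$$
Each column on the right is the regression of a function dominated by the spread. By Lemma 1, it is a realizable direction. The left side is a second-moment matrix, so its range contains every vector $e_p(s)$ of positive weight. Hence these individual predictions are themselves realizable directions.

### 3.4 The Algorithm and Its Coverage Guarantee

> **Algorithm 1.** Proceed in rounds. As soon as a test succeeds, start a new round.
>
> 1. Run Test$(\bar\pi,h)$ for every policy $\bar\pi$ in the lists and every $h\in[H]$.
> 2. For every pair $i<l$, and for $j=0,\dots,J-1$:
>    - Draw $n_0$ probes at $i$ with continuation $\mu$.
>    - For each of them, set $e=e_{p_j}(S^l)$, compute $\hat\pi=\mathrm{Search}(i,e)$, and run Test$(\hat\pi,i)$.
>    - Compute $p_{j+1}$ by (6).
> 3. If no test has succeeded in this round, return the lists and matrices.

**Theorem 1 (Coverage).** Under Assumption 1, Algorithm 1 uses $\operatorname{poly}(d,H,1/\alpha,\log W,\log(1/\delta))$ episodes. Its running time is polynomial in these quantities and $|\mathcal A|$. With probability at least $1-\delta$, all its averages are accurate and its output satisfies
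$$
\mathbb E_\pi\big[\mathbf 1\{S^h\notin\mathcal K^h\}\operatorname{sp}^{\pi',h}(S^h)\big]\le\alpha\qquad\text{for all policies }\pi,\pi'\text{ and all }h\in[H]. \tag{8}
$$

**Remark 1.** The weighting by the spread in (8) is essential. An MDP with zero rewards satisfies Assumption 1 for any features and any transitions. Such an MDP can hide a new feature direction behind a combination lock of length $H-1$. Thus no polynomial-sample algorithm can cover every reachable direction, as is possible in linear MDPs.

## 4 Convergence of Sample-Based NPG

We use the log-linear policies $\pi_\theta^h(a\mid s)\propto\exp\langle\phi(s,a),\theta^h\rangle$, with $\theta_0=0$ and $\pi_t:=\pi_{\theta_t}$. After running Algorithm 1 once, we perform the updates
$$
\theta_{t+1}^h=\theta_t^h+\eta\,\hat w_t^h,\qquad\hat w_t^h:=(\Lambda^h)^{-1/2}\,\widehat{\mathbb E}\Big[Y\sum_{l=h}^HR^l(S^l,A^l)\Big]. \tag{9}
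$$
Here $\widehat{\mathbb E}$ averages over probes at $h$ with continuation $\pi_t$. The updates contain no bonus or truncation.

**Theorem 2 (Global convergence).** Let Assumption 1 hold, and fix $\eta>0$ and $T\ge1$. Run Algorithm 1 and then $T$ updates (9), each using $\operatorname{poly}(d,H,1/\alpha,\log W,\log(T/\delta))$ episodes. With probability at least $1-2\delta$,
$$
V^{\pi^\star,1}(\rho)-V^{\pi_T,1}(\rho)\le\frac{H\log|\mathcal A|}{\eta T}+\frac{H^2}T+3H(2H+T)\,\alpha .
$$

The first two terms are the exact-oracle bound of Barua and Khodadadian (2026a, Proposition 1) at the initial horizon. Taking $\eta=\log|\mathcal A|/H$, $T=\lceil4H^2/\varepsilon\rceil$ and $\alpha=\varepsilon/(6H(2H+T))$, and halving $\delta$, gives our main conclusion.

**Corollary 1 (Polynomial-time online learning).** Under Assumption 1, and in particular under linear $Q^\pi$-realizability, for every $\varepsilon,\delta\in(0,1)$ the procedure returns a log-linear policy $\pi_T$ with
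$$
V^{\pi^\star,1}(\rho)-V^{\pi_T,1}(\rho)\le\varepsilon
$$
with probability at least $1-\delta$. It uses $\operatorname{poly}(d,H,1/\varepsilon,\log W,\log(1/\delta))$ episodes, all started from $\rho$. Its running time is polynomial in these quantities and $|\mathcal A|$.

**Remark 2.** The degrees of these polynomials are large, and we have not optimized them. The sample bound is weaker than that of Weisz et al. (2023). The improvement is computational.

## 5 Conclusion

Linearity of the action values of all policies suffices for online learning in polynomial time. The projection distribution that NPG needs can be computed from episodes, without resets, a coverage assumption, a linear transition model or an optimization oracle.

Our analysis assumes exact realizability and a fixed initial distribution. Two natural next questions are how much misspecification a polynomial-time learner can tolerate, and whether it can attain the $\varepsilon^{-2}$ sample rate.

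# Appendix

## A Projection Distribution: Supporting Lemmas and Proofs

### A.1 Realizability, Regression and Planning

**Proof of Lemma 1.** Write $g=g_+-g_-$ with $g_\pm=\max\{\pm g,0\}$. Let $\pi_\pm$ follow $\pi$ before horizon $l$ and $\pi'$ after it. At horizon $l$, let $\pi_\pm$ choose a maximizer of $Q^{\pi',l}(s,\cdot)$ with probability $g_\pm(s)/\operatorname{sp}^{\pi',l}(s)$, where $0/0=0$, and a minimizer otherwise. Then
$$
V^{\pi_\pm,l}(s)=\min_aQ^{\pi',l}(s,a)+g_\pm(s),
$$
so $V^{\pi_+,l}-V^{\pi_-,l}=g$. The rewards collected before horizon $l$ cancel in $Q^{\pi_+,h}-Q^{\pi_-,h}$, which proves the claim. $\square$

**Proof of Lemma 2.** We omit the superscript $h$. On success,
$$
\det(\Lambda+C)\ge\big(1+\operatorname{tr}(\Lambda^{-1}C)\big)\det\Lambda\ge2\det\Lambda .
$$
Each $C$ satisfies $0\preceq C\preceq I$. After $N$ successes we would therefore have $2^N\lambda^d\le(\lambda+N)^d$, contrary to the choice of $N$.

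Next, $\operatorname{tr}(\Lambda^{-1}\mathbb EC)=\mathbb E_\pi\min\{\sigma(S^h),B\}$. If the test is accurate, this differs from $\operatorname{tr}(\Lambda^{-1}C)$ by at most $\sqrt d\,\xi\le1$. The second claim follows. $\square$

**Proof of Lemma 3.** Let $\Sigma:=\sum_{(\pi,\chi)\in\mathcal L}\mathbb E_\pi[\chi(S^h)M(S^h)]$. The matrix $\Lambda$ only increases. Hence every inserted $C$ satisfies $-\xi\Lambda\preceq C-\mathbb EC\preceq\xi\Lambda$ for the current $\Lambda$. Summing over insertions gives
$$
\Lambda^{-1/2}\Sigma\Lambda^{-1/2}=I-\lambda\Lambda^{-1}+E,\qquad\|E\|_{\mathrm{op}}\le N\xi\le\tfrac12 . \tag{10}
$$

The function $\sigma$ only decreases, so every stored weight satisfies $\chi\sigma\le B$. Since $|\mathcal L|\le N$ and $\chi^2\le\chi$,
$$
\|Y\|^2\le N^2D\chi\sigma\le N^2DB,\qquad\mathbb E\|Y\|^2\le N\operatorname{tr}(\Lambda^{-1}\Sigma)\le2Nd=U.
$$

The vector $x(s,\cdot)$ has mean zero under $\mu$, so terms depending only on the state drop out of $\mathbb E[YG]$. Thus $\mathbb E[YG]=\Lambda^{-1/2}\Sigma w$. Put $z=\Lambda^{1/2}w$ and $\Delta=\|\mathbb E[YG]-z\|$. By (10) and $\Lambda\succeq\lambda I$,
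$$
\Delta\le\sqrt\lambda\|w\|+N\xi\|z\|\le\sqrt\lambda\|w\|+N\xi\big(\sqrt U\|G\|_\infty+\Delta\big).
$$
Therefore $\Delta\le2\sqrt\lambda\|w\|+2N\xi\sqrt U\|G\|_\infty$. Substituting (3) and (4) completes the proof. $\square$

**Proof of Lemma 4.** Take $\pi_\pm$ from Definition 1, and define
$$
\bar r(s,a):=\kappa^{-1}\mathbf 1\{s\in\mathcal K^i\}\,\langle x(s,a),w^{\pi_+,i}-w^{\pi_-,i}\rangle .
$$
Then $|r_e-\bar r|\le2b\nu$ everywhere, and so $|\bar r|\le2b$.

We first show that $\bar r$ has linear action values. The average of $\bar r(s,\cdot)$ under $\hat\pi^i$ equals $\kappa^{-1}(g^+(s)-g^-(s))$, where
$$
g^\pm(s):=\mathbf 1\{s\in\mathcal K^i\}\,\big\langle Q^{\pi_\pm,i}(s,\cdot),\ \hat\pi^i(\cdot\mid s)-\mu(\cdot\mid s)\big\rangle .
$$
Since $|g^\pm|\le\operatorname{sp}^{\pi_\pm,i}$, Lemma 1 applies to both functions. For each $h<i$, it gives
$$
\mathbb E_{\hat\pi}\big[\bar r(S^i,A^i)\mid S^h=s,A^h=a\big]=\langle\phi(s,a),\bar w^h\rangle+\bar c^h(s),\qquad\|\bar w^h\|\le4W/\kappa .
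$$
The left side depends only on the rules of $\hat\pi$ after horizon $h$, which are fixed before $\hat z^h$ is sampled. Accuracy, Cauchy–Schwarz and Lemma 3 yield
$$
\big\|\hat z^h-(\Lambda^h)^{1/2}\bar w^h\big\|\le\xi+2b\nu\sqrt U+\zeta(2/\kappa+2b)\le5b\nu\sqrt U .
$$

Let $q^h$ be the action values of $\hat\pi$ for the reward $r_e$. At a known state of horizon $h<i$, the scores $\langle\psi^h(s,\cdot),\hat z^h\rangle$ agree with $q^h(s,\cdot)$ up to a constant and an error of $5b^2\nu\sqrt U+2b\nu$. The greedy action therefore loses at most $14b^2\nu\sqrt U=1/H$. At horizon $i$ it loses nothing. At unknown states, $\pi$ and $\hat\pi$ coincide. By (1),
$$
\mathbb E_{\hat\pi}r_e\ge\mathbb E_\pi r_e-1\ge2\sqrt D .
$$
Finally, $r_e(s,a)^2\le D\min\{\sigma^i(s),B\}$. Jensen's inequality gives $\mathbb E_{\hat\pi}\min\{\sigma^i(S^i),B\}\ge4$, so the test succeeds by Lemma 2. $\square$

### A.2 Calibration and Safe Directions

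**Proof of Lemma 5.** Let $\mathcal E_j:=\mathbb E\|Y-p_j(S^l)\|^2$, with the expectation over a fresh probe. Then $\mathcal E_0\le U$. The ball in (6) contains $Y$, so the projection cannot increase the error. Using $\|\Psi_{p_j}\|\le1$,
$$
\mathcal E_{j+1}\le\mathcal E_j-2\langle\widehat\Gamma_j,\Gamma(p_j)\rangle+\|\widehat\Gamma_j\|^2=\mathcal E_j-\|\Gamma(p_j)\|^2+\|\widehat\Gamma_j-\Gamma(p_j)\|^2 .
$$
The last term is at most $\xi^2$. Summing over $j<J$ shows that some $j<J$ satisfies
$$
\|\Gamma(p_j)\|^2\le U/J+\xi^2\le\tau^2 .
$$
Moreover, $\mathcal E_j\le U+J\xi^2\le2U$ for all $j\le J$. Hence $\mathbb E\|p_j(S^l)\|^2\le(1+\sqrt2)^2U\le9U$. $\square$

**Proof of Proposition 1.** Write $w=w^{\pi',l}$, and define
$$
f(s):=\mathbf 1\{s\notin\mathcal K^l\}\,\frac{w^\top M(s)w}{H^2},\qquad\tilde f(s):=f(s)\,\mathbf 1\{\sigma^l(s)\le B\}.
$$
The quantity $w^\top M(s)w$ is the variance of $Q^{\pi',l}(s,\cdot)$ under $\mu$. It is at most $(\operatorname{sp}^{\pi',l}(s))^2$, and by (2) it is at least $(\operatorname{sp}^{\pi',l}(s))^2/(4D)$. Together with (7) and Jensen's inequality, this gives
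$$
0\le f\le\min\{1,\operatorname{sp}^{\pi',l}\},\qquad\mathbb E_\pi f(S^l)\ge\frac{\alpha^2}{16DH^4}=8H\gamma . \tag{11}
$$

*Step 1: choosing the horizon $i$.* By Lemma 1, for each $h<l$ the action values of $\mu$ for the reward $f(S^l)$ equal $\langle\phi,w_f^h\rangle$ plus a function of the state, with $\|w_f^h\|\le2W$. Since $\pi$ agrees with $\mu$ at unknown states, (1) gives
$$
\mathbb E_\pi f(S^l)-\mathbb E_\mu f(S^l)=\sum_{h<l}\big\langle m^h,(\Lambda^h)^{1/2}w_f^h\big\rangle,\qquad m^h:=\mathbb E_\pi\big[\mathbf 1\{S^h\in\mathcal K^h\}\psi^h(S^h,A^h)\big].
$$
The policy $\mu$ is in the lists, so Markov's inequality gives $\mathbb E_\mu f(S^l)\le2/\beta\le\gamma$. By (11), some $i<l$ therefore satisfies
$$
\big\langle m^i,(\Lambda^i)^{1/2}w_f^i\big\rangle\ge7\gamma .
$$
Fix this $i$ and write $m=m^i$. We have $\|m\|\le b$, and $\mathbb E_\pi r_e=\langle m,e\rangle$ for every $e$.

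From now on, $\mathbb E$ and $\mathbb P$ refer to a probe at $i$ with continuation $\mu$, and functions of the state are evaluated at $S^l$. Every policy in $\mathcal L^i$ follows $\mu$ from horizon $i$ onward. The first hypothesis thus gives
$$
\mathbb P(\sigma^l>\beta)\le2/\beta,\qquad\mathbb P(\sigma^l>B)\le2/B. \tag{12}
$$

*Step 2: calibration holds with weight $\tilde f$.* Let $z=(\Lambda^l)^{1/2}w$. Lemma 3 at horizon $l$, with the response $Q^{\pi',l}(S^l,A^l)$, gives
$$
\|z\|\le H\sqrt U+\zeta(H+\tfrac12)\le3H\sqrt U .
$$
Now $\tilde f(s)=\langle\widetilde M(s),Bzz^\top/H^2\rangle$, and $\|Bzz^\top/H^2\|\le9BU$. Since $9\sqrt2\,BU\tau\le\zeta$, condition (5) implies
$$
\big\|\mathbb E[\tilde f\,(Y-p)]\big\|\le\zeta,\qquad\big\|\mathbb E[\tilde f\,\langle e_p,u\rangle(Y-p)]\big\|\le\zeta\quad\text{for all }\|u\|\le1. \tag{13}
$$

*Step 3: many predictions have large reward.* Apply in turn Lemma 3 with the response $f$, Cauchy–Schwarz with (12) to replace $f$ by $\tilde f$, and (13). This gives
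$$
\big\langle m,\mathbb E[\tilde fp]\big\rangle\ge7\gamma-2b\zeta-b\sqrt{2U/B}-b\zeta\ge5\gamma .
$$
Define the weight $\omega(s):=\tilde f(s)\|p(s)\|\ge0$, so that the left side equals $\mathbb E[\omega\langle m,e_p\rangle]$. By (5) and (12),
$$
\mathbb E\omega^2\le9U,\qquad\mathbb E\omega\le3\sqrt{2U/\beta}=\frac\gamma{3\sqrt D}.
$$
States with $\langle m,e_p\rangle<3\sqrt D$ thus contribute at most $\gamma$ to $\mathbb E[\omega\langle m,e_p\rangle]$. Since $\langle m,e_p\rangle\le b$ always,
$$
\mathbb E\big[\omega\,\mathbf 1\{\langle m,e_p\rangle\ge3\sqrt D\}\big]\ge4\gamma/b. \tag{14}
$$

*Step 4: unsafe predictions have small weight.* Define
$$
F:=\mathbb E\big[\omega\,e_pe_p^\top\big]\succeq0,\qquad u(s):=\kappa(F+\kappa I)^{-1}e_p(s).
$$
Then
$$
\mathbb E\big[\omega\|u\|^2\big]=\kappa^2\operatorname{tr}\big((F+\kappa I)^{-2}F\big)\le d\kappa ,
$$
and Markov's inequality gives $\mathbb E[\omega\,\mathbf 1\{\|u\|>\nu\}]\le d\kappa/\nu^2=\gamma/b$.

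We claim that $e_p(s_0)$ is safe whenever $u_0:=u(s_0)$ has norm at most $\nu$. By definition,
$$
e_p(s_0)=\kappa^{-1}Fu_0+u_0 .
$$
Let $g(s):=\tilde f(s)\langle e_p(s),u_0\rangle$. Then $Fu_0=\mathbb E[g\,p]$, and (13) gives $\|Fu_0-\mathbb E[Yg]\|\le\zeta$.

By (11), $|g|\le\min\{1,\operatorname{sp}^{\pi',l}\}$. Lemmas 1 and 3 therefore provide policies $\pi_\pm$ with
$$
\big\|\mathbb E[Yg]-(\Lambda^i)^{1/2}(w^{\pi_+,i}-w^{\pi_-,i})\big\|\le2\zeta .
$$
Combining these estimates proves the claim:
$$
\big\|e_p(s_0)-\kappa^{-1}(\Lambda^i)^{1/2}(w^{\pi_+,i}-w^{\pi_-,i})\big\|\le\nu+3\zeta/\kappa=2\nu .
$$

*Step 5: conclusion.* Let $\mathcal G$ be the set of states with $\langle m,e_p\rangle\ge3\sqrt D$ and $\|u\|\le\nu$. Every state in $\mathcal G$ yields a direction with both required properties. By (14) and Step 4, $\mathbb E[\omega\mathbf 1_{\mathcal G}]\ge3\gamma/b$. Cauchy–Schwarz now gives
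$$
\mathbb P(S^l\in\mathcal G)\ge\frac{(3\gamma/b)^2}{\mathbb E\omega^2}\ge\frac{\gamma^2}{b^2U}.\qquad\square
$$

### A.3 Proof of Theorem 1

*Resources and accuracy.* By Lemma 2, there are at most $HN$ rounds. Each round computes at most $H^2N+H^2J+H^3Jn_0$ averages. The total number of averages is thus at most $n_1:=3H^4N^2Jn_0$.

Every averaged vector, including those in (9), has norm at most $L:=B+N\sqrt{DB}\,(2+b+H)$. The average of $n$ independent copies has expected error at most $L/\sqrt n$. By McDiarmid's inequality, its error exceeds $L(1+\sqrt{2\log(1/\delta')})/\sqrt n$ with probability at most $\delta'$. We take
$$
n:=\Big\lceil L^2\xi^{-2}\big(1+\sqrt{2\log(1/\delta')}\big)^2\Big\rceil,\qquad\delta':=\frac\delta{2n_1}. \tag{15}
$$
A union bound, conditioning on the past at each average, shows that all averages are accurate with probability at least $1-\delta/2$.

The parameters $N,J,n_0,n$ are polynomial in $d,H,1/\alpha,\log W,\log(1/\delta)$, and so is the number of episodes. Each stored policy or weight is specified by at most $H$ matrices and $H$ vectors. Each predictor is specified by $\Lambda^l$ and at most $J$ matrices of size $d\times d^2(d+1)$. All of these can be evaluated at a state in polynomial time, which gives the running time bound.

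*Coverage of $\Pi_{\mathcal K}$.* Consider a round that starts with some triple $(\pi,\pi',l)$ satisfying (7), and fix one such triple. If the averages are accurate and step 1 of the algorithm produces no success, then Lemma 2 verifies the first hypothesis of Proposition 1. Let $i$ be the horizon that the proposition provides.

Unless a test succeeds earlier, Lemma 5 shows that the loop for $(i,l)$ reaches a calibrated predictor. Whether $p_j$ is calibrated is determined before its $n_0$ probes are drawn. At the first calibrated predictor, the conditional probability that no probe yields a direction as in Proposition 1 is therefore at most
$$
\exp\Big(-\frac{n_0\gamma^2}{b^2U}\Big)\le\frac\delta{2HN}.
$$
If some probe yields such a direction, a test succeeds by Lemma 4.

Take a union bound over the rounds. With probability at least $1-\delta$, all averages are accurate and (7) fails for every triple in the final round. That is,
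$$
\mathbb E_\pi\big[\mathbf 1\{S^h\notin\mathcal K^h\}\operatorname{sp}^{\pi',h}(S^h)\big]\le\frac\alpha{2H}\qquad\text{for all }\pi\in\Pi_{\mathcal K}\text{, all }\pi'\text{ and all }h. \tag{16}
$$

*Coverage of all policies.* Fix arbitrary $\pi,\pi',l$, and set $g(s)=\mathbf 1\{s\notin\mathcal K^l\}\operatorname{sp}^{\pi',l}(s)$. Let $\pi_{\mathcal K}\in\Pi_{\mathcal K}$ agree with $\pi$ at known states. By Lemma 1, the action values of $\pi$ for the reward $g(S^l)$ are $Q^{\pi_+,h}-Q^{\pi_-,h}$ at horizons $h<l$. The policies $\pi$ and $\pi_{\mathcal K}$ differ only at unknown states, so (1) gives
$$
\mathbb E_\pi g(S^l)\le\mathbb E_{\pi_{\mathcal K}}g(S^l)+\sum_{h<l}\mathbb E_{\pi_{\mathcal K}}\Big[\mathbf 1\{S^h\notin\mathcal K^h\}\big(\operatorname{sp}^{\pi_+,h}+\operatorname{sp}^{\pi_-,h}\big)(S^h)\Big].
$$
By (16), the right side is at most $(2l-1)\alpha/(2H)\le\alpha$. This proves (8). $\square$

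## B Convergence Proof

**Proof of Theorem 2.** For each average in (9), use the sample size (15) with $\delta'=\delta/(HT)$. With probability at least $1-2\delta$, the conclusion of Theorem 1 holds and all these averages are accurate. We work on this event. The argument follows the exact analyses of Agarwal et al. (2021) and Barua and Khodadadian (2026a), with (8) controlling the unknown states.

By Lemma 3, every $s\in\mathcal K^h$ and $a\in\mathcal A$ satisfy
$$
\big|\langle x(s,a),\hat w_t^h-w^{\pi_t,h}\rangle\big|\le b\big(\xi+\zeta(H+\tfrac12)\big)\le3Hb\zeta\le H\gamma\le\alpha .
$$
Let $\widehat Q_t^h:=\langle\phi,\hat w_t^h\rangle$. At a known state, any two action distributions $y,y'$ therefore satisfy
$$
\big|\langle\widehat Q_t^h-Q^{\pi_t,h},\,y-y'\rangle\big|\le2\alpha . \tag{17}
$$
The update is $\pi_{t+1}^h\propto\pi_t^h\exp(\eta\widehat Q_t^h)$. At every state and for every distribution $y$, it gives
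$$
\eta\,\langle\widehat Q_t^h,\,y-\pi_{t+1}^h\rangle=D_{\mathrm{KL}}(y\|\pi_t^h)-D_{\mathrm{KL}}(y\|\pi_{t+1}^h)-D_{\mathrm{KL}}(\pi_{t+1}^h\|\pi_t^h). \tag{18}
$$

*Approximate improvement.* Define $I_t^h(s):=\langle Q^{\pi_t,h}(s,\cdot),\pi_{t+1}^h(\cdot\mid s)-\pi_t^h(\cdot\mid s)\rangle$. At known states, (17) and (18) with $y=\pi_t^h$ give $I_t^h\ge-2\alpha$. At all states, $I_t^h\ge-\operatorname{sp}^{\pi_t,h}$. By (8),
$$
\mathbb E_\pi I_t^h(S^h)\ge-3\alpha\qquad\text{for every policy }\pi. \tag{19}
$$
Identity (1) gives
$$
V^{\pi_{t+1},h}(s)-V^{\pi_t,h}(s)=\sum_{l\ge h}\mathbb E_{\pi_{t+1}}\big[I_t^l(S^l)\mid S^h=s\big].
$$
Let $\Delta_t:=V^{\pi^\star,1}(\rho)-V^{\pi_t,1}(\rho)$. Taking $h=1$ and using (19), we obtain
$$
\Delta_{t+1}\le\Delta_t+3H\alpha . \tag{20}
$$
For general $h$, average over $S^h$ under $\pi^\star$. Apply (19) to the terms $l>h$, with the policy that follows $\pi^\star$ before horizon $h$ and $\pi_{t+1}$ afterward. This gives
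$$
\mathbb E_{\pi^\star}I_t^h(S^h)\le\mathbb E_{\pi^\star}\big[V^{\pi_{t+1},h}(S^h)-V^{\pi_t,h}(S^h)\big]+3H\alpha . \tag{21}
$$

*Telescoping.* Define the potentials
$$
\Phi_t:=\sum_h\mathbb E_{\pi^\star}\Big[\mathbf 1\{S^h\in\mathcal K^h\}\,D_{\mathrm{KL}}\big(\pi^{\star,h}(\cdot\mid S^h)\,\|\,\pi_t^h(\cdot\mid S^h)\big)\Big],\qquad\Omega_t:=\sum_h\mathbb E_{\pi^\star}V^{\pi_t,h}(S^h).
$$
They satisfy $\Phi_t\ge0$, $\Phi_0\le H\log|\mathcal A|$ and $0\le\Omega_t\le H^2$. By (1),
$$
\Delta_t=\sum_h\mathbb E_{\pi^\star}\big[\langle Q^{\pi_t,h},\pi^{\star,h}-\pi_{t+1}^h\rangle+I_t^h\big].
$$
We bound the inner product by (17) and (18) at known states, and by (8) at unknown states. We bound the second term by (21). The result is
$$
\Delta_t\le\frac{\Phi_t-\Phi_{t+1}}\eta+\Omega_{t+1}-\Omega_t+3H\alpha+3H^2\alpha .
$$
Averaging over $t=0,\dots,T-1$ yields
$$
\frac1T\sum_{t<T}\Delta_t\le\frac{H\log|\mathcal A|}{\eta T}+\frac{H^2}T+6H^2\alpha .
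$$
By (20), $\Delta_T\le\Delta_t+3HT\alpha$ for every $t<T$. Combining the last two inequalities proves the theorem. $\square$
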